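# Average-Case Hardness of Cardinality-Constrained Least Squares with Very Wide Gaussian Matrices, under Lattice Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for cardinality-constrained least squares are commonly tested on Gaussian data, about which NP-hardness says nothing. We show that sufficiently wide instances of this kind are hard on average, assuming that lattice problems are hard in the worst case. Let the $m\times n$ matrix and the right-hand side have independent standard Gaussian entries. Suppose that the cardinality bound satisfies $k\le m/100$ and $k\log n\ge100\,m\log m$, and that $\log n=o(m)$. Then $m^{13k}n^{O(1)}$ calls to any algorithm that finds a global minimizer with probability $1/2$ suffice to approximate the shortest independent vectors of every $m$-dimensional lattice within a factor $m^{11}$. Hence no polynomial-time algorithm covers this range, unless that lattice problem can be solved in time $2^{O(\sqrt m\log m)}$. The reduction extends, at a quantified cost, to approximate minimization and to recovery of a planted support just above its statistical threshold. The main step hides the column lengths from the solver, which turns its real coefficients into integers without changing the distribution of the matrix.

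## I. INTRODUCTION

The subject of this paper is the sparse least-squares problem

$$\begin{aligned}&\text{minimize}&&f(x):=\|Ax-b\|^2\\&\text{subject to}&&\|x\|_\infty\le M\\&&&\operatorname{card}(x)\le k,\end{aligned}\tag{$\mathcal P$}$$

where $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $M\in[1,\infty]$. Its optimal value is denoted by $f^*$. The case $M=\infty$ is known as best subset selection.

Banjac and Goulart [1] approach problem $\mathcal P$ by penalizing the $n-k$ smallest entries of $x$ and applying the proximal gradient method. They test the method on matrices with independent Gaussian entries, where an exact mixed-integer solver handles only small instances. Their experiments raise the question of whether any efficient method attains $f^*$ on Gaussian data. Worst-case hardness results [2]–[4] do not answer it, because they use specially constructed matrices.

For independent Gaussian entries, the evidence known to us concerns restricted families of algorithms. The authors in [5] compute the optimal value by the replica method and observe that standard heuristics fall short of it. The authors in [6] establish an overlap gap property for sparse regression. Exact thresholds for Lipschitz algorithms in related Gaussian models are given in [7].

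Hardness for all efficient algorithms is known for other distributions. The authors in [8] treat correlated designs. The closest work is [9], which uses lattice assumptions for two families: ill-conditioned designs, and Gaussian designs extended by deterministic rows in a regime with many solutions. The lattice reductions of [10], [11] have also been adapted to random $k$-SUM [12] and to the Gaussian symmetric binary perceptron [13], where the coefficients are integers by definition. In problem $\mathcal P$ they are real, and rounding them destroys the fit.

We remove this obstacle. Let SIVP denote the problem of finding $m$ linearly independent vectors in an $m$-dimensional lattice whose maximum length is within a factor $m^{11}$ of the smallest possible. In the range stated in the abstract we prove the following.

- A polynomial-time exact solver for Gaussian instances with $k=\lceil\sqrt m\rceil$ and $n=m^{100k}$ would solve SIVP in time $2^{O(\sqrt m\log m)}$.
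- If SIVP requires exponential time, then for some $c>0$ and all $k\le cm/\log m$, approximating $f^*$ within a factor $1+c\log m/\log n$ requires time $e^{cm}$. This covers instances with $n=m^{O(\log m)}$.
- Under a hypothesis on polynomial-space lattice algorithms, there are instances with $n$ polynomial in $m$ on which a fixed power of $m$ is not attainable as an approximation factor in polynomial time.
- Suppose that SIVP requires exponential time, $k=o(m/\log m)$ and $k\log n=O(m\log m)$. Then the planted model of [1] has a range of signal-to-noise ratios in which the support is identifiable but cannot be found efficiently.

The idea is that the lengths of Gaussian columns are independent of their directions. We give the solver the true directions with fresh lengths. Relative to the true lengths, the coefficients that it returns are then random. After scaling, all of them are nearly integral with probability $m^{-O(k)}$, regardless of $n$. This requires coefficients that are not too small, and a sharp estimate of $f^*$ shows that near-optimal solutions have few small coefficients. Random column scaling is a familiar device over finite fields; we are not aware of its use for rounding over the reals.

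All of our hardness statements are conditional, and they require $n$ to be at least a large power of $m$. They do not cover the ratio $n=2m$ used in [1]. We have not optimized the constants.

Section II determines $f^*$ and the shape of near-optimal solutions. Section III gives the reduction and compares it with forward selection. Section IV treats planted signals, and Section V concludes.

### Notation

Logarithms are natural. Throughout, $m$ is sufficiently large, and *w.h.p.* means with probability tending to one as $m\to\infty$. A *Gaussian instance* is a pair $(A,b)$ with independent $\mathcal N(0,1)$ entries. The standard Gaussian density on $\mathbb R^m$ is $\phi$, and $\chi_m$ is the law of the norm of a standard Gaussian vector in $\mathbb R^m$.

The columns of $A$ are $a_1,\dots,a_n$, and $A_S$ contains those indexed by $S$. A *$k$-set* is a subset of $\{1,\dots,n\}$ of size $k$. The unconstrained least-squares solution supported on $S$ is $x^S$, and

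$$R(S):=\operatorname{dist}(b,\operatorname{span}A_S)/\|b\|$$

is its relative residual. We write $d:=m-k$.

For a full-rank lattice $\Lambda\subset\mathbb R^m$, let $\lambda_m(\Lambda)$ be the smallest radius of a centered ball containing $m$ linearly independent lattice vectors. SIVP asks, given a basis of $\Lambda$, for $m$ such vectors of length at most $m^{11}\lambda_m(\Lambda)$. An algorithm for SIVP may be randomized and must succeed with probability $2/3$ on every input. Its resource bounds suppress factors polynomial in the bit length of the basis.

As is customary in lattice reductions, we describe sampling and arithmetic over the reals. A solver that reads polynomially many bits of each entry can be served by computing to polynomial precision. The resulting total variation error can be made smaller than $e^{-m^2}$, which is negligible against every success probability below.

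## II. PROBLEM REFORMULATION

The following conditions are in force for the rest of the paper.

**Assumption 1.** *The integers $k$ and $n$ are efficiently computable functions of $m$ such that*

- *a) $k\le m/100$;*
- *b) $L:=\dfrac{k\log n}{m\log m}\ge100$;*
- *c) $\log n=o(m)$.*

These conditions imply $n\ge m^{10^4}$ and $k/\log m\to\infty$. Other parameters that depend on $m$ are also taken to be efficiently computable.

Call $(A,b)$ *typical* if $b$ and all columns of $A$ have norms in $[\sqrt m/2,\,2\sqrt m]$. Each norm violates this with probability $e^{-\Omega(m)}$, so a Gaussian instance is typical w.h.p. We also use two standard Gaussian bounds [14]. First, $\mathbb P(\chi_m>m)\le e^{-m^2/3}$. Second, for a fixed $k$-set $S$, we have $\sigma_{\min}(A_S)\ge0.8\sqrt m$ w.h.p.

Our aim is to replace near-optimality by the following property, which does not refer to $f^*$.

**Definition 1.** *A vector $x$ is an $\ell$-flat fit of $(A,b)$ if*

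$$\operatorname{card}(x)\le k,\qquad\|x\|_\infty\le m,\qquad\|Ax-b\|\le m^{-10},$$

*and at most $\ell$ nonzero entries of $x$ have magnitude below $m^{-4}$.*

For a Gaussian instance and a fixed $k$-set $S$, the variable $R(S)^2$ has the law $\operatorname{Beta}(d/2,k/2)$. Thus $R(S)$ has density $d\kappa\,u^{d-1}(1-u^2)^{k/2-1}$ on $[0,1]$, where

$$\kappa:=\frac{\Gamma(m/2)}{\Gamma(d/2+1)\Gamma(k/2)}\in[1,m^k].$$

Consequently, for every $\varepsilon\ge0$,

$$(1-k\varepsilon^2)\,\kappa\varepsilon^d\le\mathbb P\big(R(S)\le\varepsilon\big)\le\kappa\varepsilon^d.\tag{1}$$

Define $\varepsilon_*:=\big(\kappa\binom nk\big)^{-1/d}$. The expected number of $k$-sets with $R(S)\le\varepsilon$ is at most $(\varepsilon/\varepsilon_*)^d$. This first-moment bound is standard, see *e.g.* [15]. Since $(n/k)^k\le\binom nk\le n^k$, we have

$$\big|d\log(1/\varepsilon_*)-k\log n\big|\le k\log m,\qquad m^{-2L}\le\varepsilon_*\le m^{-99}.\tag{2}$$

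Call a $k$-set $S$ *isolated* if

$$R(J)\ge m^{-50|J|/k}\quad\text{for every }J\subsetneq S.$$

This property depends only on $(A_S,b)$.

**Lemma 1.** *Fix a $k$-set $S$, and suppose that the columns outside $S$ are independent standard Gaussian vectors, independent of $(A_S,b)$. If $S$ is isolated, then, conditionally on $(A_S,b)$, the expected number of $k$-sets $S'\ne S$ with $R(S')\le\varepsilon$ is at most $(1+o(1))(\varepsilon/\varepsilon_*)^d$.*

*Proof:* Let $J=S\cap S'$ and $j=|J|$. Projecting orthogonally to $\operatorname{span}A_J$ shows that the conditional law of $R(S')^2/R(J)^2$ is $\operatorname{Beta}(d/2,(k-j)/2)$. This law stochastically dominates $\operatorname{Beta}(d/2,k/2)$. By (1), isolation and Assumption 1b,

$$\mathbb P\big(R(S')\le\varepsilon\mid A_S,b\big)\le\kappa\varepsilon^dR(J)^{-d}\le\kappa\varepsilon^dm^{50jm/k}\le\kappa\varepsilon^dn^{j/2}.$$

At most a fraction $(k/n)^j$ of all $k$-sets contain $J$. Summing over $J$ bounds the expectation by

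$$\binom nk\kappa\varepsilon^d\,(1+k/\sqrt n)^k=(1+o(1))(\varepsilon/\varepsilon_*)^d.\qquad\blacksquare$$

**Theorem 1.** *Let $\ell$ be an integer with $1\le\ell\le k$. Under Assumption 1, a Gaussian instance has the following properties w.h.p.*

- *a) $m^{-1/m}\le f^*/(\varepsilon_*^2\|b\|^2)\le m^{1/m}$.*
- *b) If $x$ is feasible for $\mathcal P$ with $f(x)\le m^{\ell/m}f^*$, and $S$ is any $k$-set containing its support, then $x^S$ is an $\ell$-flat fit.*

*Proof:* Fix a $k$-set $S$. In distribution, $A_S=U\Sigma O^T$ with independent factors, where $U$ is a uniformly random orthonormal $k$-frame, $\Sigma$ is diagonal and $O$ is a uniformly random orthogonal matrix. Condition on $\operatorname{span}A_S$ and $b$, which determine $R(S)$. Then $U$ is a uniformly random orthonormal basis of the span, and therefore:

- (i) the Gram matrix $A_S^TA_S$ keeps its unconditional law;
- (ii) $x^S/\|x^S\|$ is uniform on the unit sphere of $\mathbb R^S$;
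- (iii) for $J\subset S$, the span of $A_J$ is a uniformly random $|J|$-dimensional subspace of $\operatorname{span}A_S$.

1\) We first show that $S$ is isolated with conditional probability $1-o(1)$. Let $|J|=j\in[1,k-1]$, $i=k-j$ and $\mu=\min(i,j)$. By (iii),

$$R(J)^2=R(S)^2+\big(1-R(S)^2\big)B\ge B,\qquad B\sim\operatorname{Beta}(i/2,j/2).$$

The tail bound in [16, Lemma 2.2] gives

$$\mathbb P(B\le t^2)\le t^i(k/i)^{i/2}(k/j)^{j/2}\le t^i(ek)^{\mu/2},$$

where the first inequality is trivial if $t^2\ge i/k$. For $t=m^{-50j/k}$ we have $t^i\le m^{-25\mu}$. There are at most $k^\mu$ sets $J$ of size $j$. Isolation therefore fails with probability at most $2\sum_{\mu\ge1}m^{-23\mu}=o(1)$.

2\) The lower bound in a) follows from the first-moment bound with $\varepsilon=\varepsilon_*m^{-1/(2m)}$. For the upper bound, put $\varepsilon=\varepsilon_*m^{1/(2m)}$ and $K=(\varepsilon/\varepsilon_*)^d$, so that $K\to\infty$. Let $Z$ count the isolated $k$-sets $S$ with

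$$R(S)\le\varepsilon,\qquad\sigma_{\min}(A_S)\ge0.8\sqrt m,\qquad\|x^S\|_\infty\le\|x^S\|/4.$$

By (1), step 1, (i) and (ii), we have $\mathbb EZ=(1-o(1))K$. Lemma 1 gives

$$\mathbb EZ^2\le\mathbb EZ\,\big(1+(1+o(1))K\big).$$

Hence $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\to1$. On a typical instance, every set counted by $Z$ satisfies $\|x^S\|_\infty\le\|b\|/(3.2\sqrt m)\le1$. Thus $x^S$ is feasible, which proves a).

3\) Call $S$ *bad* if either of the following holds:

- some column of $A_S$ is within distance $1$ of the span of the others;
- at least $\ell$ entries of $x^S/\|x^S\|$ indexed by $S$ have magnitude at most $m^{-7/2}$.

The distances in the first condition are functions of the Gram matrix and have the law $\chi_{d+1}$. Moreover,

$$\mathbb P(\chi_{d+1}\le1)\le\big(e/(d+1)\big)^{(d+1)/2}\le m^{-m/3}.$$

For the second condition, write the uniform unit vector as $g/\|g\|$ with $g$ standard Gaussian in $\mathbb R^k$. Unless $\|g\|>m$, the condition forces $\ell$ entries of $g$ to have magnitude at most $m^{-5/2}$. By (i) and (ii), the expected number of bad $k$-sets with $R(S)\le\varepsilon_*m^{\ell/m}$ is therefore at most

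$$m^\ell\Big(km^{-m/3}+e^{-m^2/3}+(km^{-5/2})^\ell\Big)=o(1).$$

Suppose now that there is no such set, that the instance is typical, and that a) holds. A set $S$ as in b) has $R(S)\le\varepsilon_*m^{\ell/m}$, so it is not bad. By (2), $\|Ax^S-b\|\le m^{-10}$. Since each column is at distance more than $1$ from the span of the others,

$$\|x^S\|_\infty\le\|Ax^S\|\le\|b\|\le m.$$

Finally, $0.4\sqrt m\le\|Ax^S\|\le2\sqrt{mk}\,\|x^S\|$ gives $\|x^S\|\ge m^{-1/2}$. Hence fewer than $\ell$ entries of $x^S$ indexed by $S$ have magnitude below $m^{-4}$. $\blacksquare$

## III. REDUCTION FROM LATTICE PROBLEMS

We pass through an intermediate problem with integer unknowns. Given a Gaussian instance $(G,h)$ with $G\in\mathbb R^{m\times n}$,

$$\text{find }z\in\mathbb Z^n\text{ such that }\|z\|_1\le m^8\text{ and }\|Gz-m^6h\|\le m^{-2}.\tag{$\mathcal Z$}$$

### A. Rounding with hidden column lengths

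Algorithm 1 converts a solver that finds flat fits into one for problem $\mathcal Z$. Step 1 hides the column lengths. Step 2 guesses the few small coefficients in advance.

---

**Algorithm 1** Rounding with hidden column lengths

Input: $(G,h)$, where $G$ has columns $G_1,\dots,G_n$, and an integer $0\le\ell\le k$.

1. Set $r_i=\|G_i\|$, draw independent $r_i'\sim\chi_m$, and set $a_i=(r_i'/r_i)G_i$.
2. Let $w\in\mathbb R^n$ be a sum of $\ell$ independent vectors. Each is zero except at one uniformly random position, which holds a uniformly random element of $m^{-12}\mathbb Z\cap[-m^{-4},m^{-4}]$.
3. Set $b=h+Aw$ and run the solver on $(A,b)$ to obtain $x$.
4. Set $y_i=m^6(x_i-w_i)\,r_i'/r_i$ and return the integer vector $z$ nearest to $y$.

---

**Lemma 2.** *Suppose that, for a Gaussian instance, the probability that the instance is typical and the solver returns an $\ell$-flat fit is at least $p$. Then Algorithm 1 solves $\mathcal Z$ with probability at least $p\,n^{-\ell}m^{-13k}$.*

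*Proof:* The length and direction of a standard Gaussian vector are independent. Hence $A$ is a standard Gaussian matrix, and $r_1,\dots,r_n$ are independent $\chi_m$ variables that are independent of $(A,b,w,x)$.

1\) Call an entry of $x$ *small* if its magnitude is below $m^{-4}$. Let $w(x)$ be obtained by rounding the small entries toward zero to $m^{-12}\mathbb Z$ and setting the other entries to zero. Let $E$ be the event that $(A,b)$ is typical, $x$ is an $\ell$-flat fit, and $w=w(x)$.

Given $w=w_0$, the law of $(A,b)$ has density $\phi(b-Aw_0)/\phi(b)$ with respect to that of a Gaussian instance. On typical instances, $\|Aw_0\|\le2\sqrt m\,\ell m^{-4}\le m^{-5/2}$, so this density is at least $1/2$. Step 2 produces each value that $w(x)$ can take on an $\ell$-flat fit with probability at least $(3m^8n)^{-\ell}$. Summing over these values gives

$$\mathbb P(E)\ge\tfrac12\,p\,(3m^8n)^{-\ell}.\tag{3}$$

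2\) Condition on an outcome of $(A,b,w,x)$ in $E$. Outside the support of $x$ we have $y_i=0$. For $i$ in the support, consider the event

$$r_i\in[\sqrt m,\sqrt m+1]\quad\text{and}\quad\operatorname{dist}(y_i,\mathbb Z)\le m^{-4}.\tag{4}$$

By Stirling's formula, the density of $\chi_m$ is at least $1/10$ on this interval. If $x_i$ is small, the first condition in (4) implies $|y_i|\le2m^{-6}$, and hence the second.

If $x_i$ is not small, then $y_i=c_i/r_i$ for a fixed number $c_i=m^6x_ir_i'$ with $|c_i|\ge m^2$. As $r_i$ ranges over the interval in (4), the variable $1/r_i$ ranges over an interval of length at least $1/(2m)$, on which its density is at least $m/10$. Meanwhile $y_i$ sweeps an interval of length at least $1$. At least a fraction $m^{-4}$ of any such interval lies within $m^{-4}$ of $\mathbb Z$.

In both cases (4) has probability at least $m^{-4}/20$. These events are conditionally independent. By (3), they all occur together with $E$ with probability at least

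$$\tfrac12\,p\,(3m^8n)^{-\ell}(m^{-4}/20)^k\ge p\,n^{-\ell}m^{-13k}.$$

3\) By construction, $Gy=m^6A(x-w)=m^6h+m^6(Ax-b)$. On the event just described,

$$\|Gz-m^6h\|\le\|G(z-y)\|+m^6\|Ax-b\|\le2k\sqrt m\,m^{-4}+m^{-4}\le m^{-2},$$

and $\|z\|_1\le k(2m^7+1)\le m^8$. $\blacksquare$

### B. Shortening lattice vectors

The next step is the reduction of Micciancio and Regev [11], with the lift to Gaussian matrices used in [13]. We include the proof because our success probability is exponentially small. It rests on the following smoothing estimate.

**Lemma 3** ([11], Lemma 3.3 and the proof of Lemma 4.1). *Let $\Lambda\subset\mathbb R^m$ be a full-rank lattice, $t\in\mathbb R^m$ and $\sigma\ge\sqrt m\,\lambda_m(\Lambda)$. The density of $\mathcal N(t,\sigma^2I)$ modulo $\Lambda$, relative to the uniform law on $\mathbb R^m/\Lambda$, lies everywhere in $[1-e^{-m},1+e^{-m}]$.*

**Lemma 4.** *If an algorithm solves $\mathcal Z$ with probability at least $q\ge e^{-m^2/4}$, then SIVP can be solved with $O(m^3/q)$ calls to it. The additional time per call and the total additional space are polynomial in $n$.*

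*Proof:* We maintain a matrix $V$ whose $m$ columns are linearly independent vectors of $\Lambda$. Let $D$ be the largest column length. We start from an LLL-reduced basis, for which $D\le2^m\lambda_m(\Lambda)$ [17].

Suppose that $D>m^{11}\lambda_m(\Lambda)$. Select a longest column, and let $t$ be a vector of length $D/4$ orthogonal to the other columns. Put $\sigma=Dm^{-10}$, which satisfies the hypothesis of Lemma 3. Set $(t_0,\tau_0)=(t,m^6\sqrt m)$, and $(t_i,\tau_i)=(0,\sqrt m)$ for $i\ge1$. Independently for $i=0,\dots,n$:

- draw $u_i\sim\mathcal N(t_i,\sigma^2I)$;
- draw a representative $\eta_i$ of a uniformly random element of the finite group $\Lambda/V\mathbb Z^m$;
- draw $\xi_i$ from the coset $V^{-1}(u_i+\eta_i)+\mathbb Z^m$ with probability proportional to $\exp(-\|\xi_i\|^2/(2\tau_i^2))$.

These steps take polynomial time, and $V\xi_i-u_i\in\Lambda$ for every $i$.

By Lemma 3 for $\Lambda$, the coset has density $1\pm e^{-m}$ on $\mathbb R^m/\mathbb Z^m$. By Lemma 3 for $\mathbb Z^m$, the density of $\mathcal N(0,\tau_i^2I)$ sums to $1\pm e^{-m}$ over each coset. The density of $\xi_i$ is therefore within a factor $1\pm3e^{-m}$ of that of $\mathcal N(0,\tau_i^2I)$. Since $n=e^{o(m)}$, the pair

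$$G=[\xi_1,\dots,\xi_n]/\sqrt m,\qquad h=\xi_0/(m^6\sqrt m)$$

has density within a factor $1+o(1)$ of that of a Gaussian instance.

Run the algorithm on $(G,h)$. With probability at least

$$(1-o(1))q-(n+1)e^{-m^2/3}\ge q/2,$$

it returns a solution $z$ of $\mathcal Z$, and $\|u_i-t_i\|\le\sigma m$ for all $i$. In that case $\delta:=\sum_{i\ge1}z_i\xi_i-\xi_0$ equals $\sqrt m\,(Gz-m^6h)$, so $\|\delta\|_1\le1/m$. The vector

$$\zeta:=\sum_{i\ge1}z_i(V\xi_i-u_i)-(V\xi_0-u_0)=V\delta+u_0-\sum_{i\ge1}z_iu_i$$

belongs to $\Lambda$ and satisfies

$$\|\zeta-t\|\le D/m+(1+m^8)\sigma m\le3D/m.$$

Thus $\zeta$ is linearly independent of the unselected columns, and $\|\zeta\|\le D/2$. Both properties can be checked.

A *round* consists of $\lceil m/q\rceil$ independent trials. The first vector that passes the check, if any, replaces the selected column. No round increases $D$. While $D>m^{11}\lambda_m(\Lambda)$, a round fails with probability at most $e^{-m/2}$. Any $m$ successful rounds at least halve $D$, so $m^2$ rounds solve SIVP w.h.p. All trials reuse the same workspace. $\blacksquare$

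### C. Hardness of Gaussian instances

We say that an algorithm *attains the factor* $F$ if, on a Gaussian instance, it returns a feasible $x$ with $f(x)\le Ff^*$ with probability at least $1/2$. An exact solver attains every factor $F\ge1$.

**Theorem 2.** *Let Assumption 1 hold, and let $\ell$ be an integer with $1\le\ell\le k$. If an algorithm attains the factor $m^{\ell/m}$ in time $T$, then SIVP in dimension $m$ can be solved in time*

$$m^{13k}\,n^{\ell+O(1)}\,T.$$

*The space required is that of the algorithm plus a polynomial in $n$.*

*Proof:* Extend the support of the returned vector to a $k$-set $S$ and compute $x^S$. By Theorem 1, this procedure satisfies the hypothesis of Lemma 2 with $p=1/3$. Algorithm 1 then solves $\mathcal Z$ with probability at least $q=\frac13n^{-\ell}m^{-13k}$. Assumption 1 gives $q=e^{-o(m^2)}$, so Lemma 4 applies. $\blacksquare$

We draw consequences under three worst-case hypotheses.

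- **(H1)** SIVP cannot be solved in time $2^{O(\sqrt m\log m)}$.
- **(H2)** For some $c_0>0$, SIVP cannot be solved in time $e^{c_0m}$.
- **(H3)** For some $c_0>0$, SIVP cannot be solved simultaneously in time $m^{c_0m}$ and polynomial space.

Hypotheses like (H2) are common in lattice-based cryptography, and (H1) is much weaker. Hypothesis (H3) is less standard. It reflects the cost of block reduction with enumeration [18], which is the best polynomial-space approach known to us.

**Corollary 1.** *Let Assumption 1 hold.*

- *a) Under (H1), no polynomial-time algorithm attains the factor $m^{1/m}$ for $k=\lceil\sqrt m\rceil$ and $n=m^{100k}$.*
- *b) Under (H2), there is $c>0$ such that, if $k\le cm/\log m$, no algorithm attains the factor $1+c\log m/\log n$ in time $e^{cm}$.*
- *c) Under (H3), there is $c>0$ such that, if $k\le cm$ and $n=m^a$ for a constant $a$, no polynomial-time algorithm attains the factor $m^{c/a}$.*

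*Proof:* For a), use Theorem 2 with $\ell=1$. For the other parts, let $c=\min(c_0/20,1/100)$.

For b), take $\ell=\lceil cm/\log n\rceil\le k$. Then $m^{\ell/m}\ge1+c\log m/\log n$, and SIVP would be solved in time $e^{(15c+o(1))m}$.

For c), take $\ell=\lceil cm/a\rceil\le k$. Then SIVP would be solved in time $m^{(14c+o(1))m}$ and polynomial space. $\blacksquare$

The time bound in b) equals $n^{ck/(L\log m)}$. For bounded $L$, the exponent of exhaustive search can therefore be reduced by at most a factor $O(\log m)$ under (H2).

### D. Comparison with forward selection

The factors in Corollary 1 cannot be increased by much when $L$ is bounded. Consider forward selection on $k$ disjoint blocks of $n'=\lfloor n/k\rfloor$ columns. Step $j$ adds the column of block $j$ that most reduces the least-squares residual.

**Proposition 1.** *Let Assumption 1 hold and $M=\infty$. Forward selection on blocks attains the factor $m^{3Lk/m}$.*

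*Proof:* At step $j$, the candidate columns multiply the squared residual by independent $\operatorname{Beta}((m-j)/2,1/2)$ variables. Integrating the density shows that each is at most $t^2$ with probability at least $t^m/m$, for $t\in[0,1]$. Choose $t^m=m^2/n'$. With probability at least $1-ke^{-m}$, every step multiplies the residual norm by at most $t$. The final set then satisfies $R(S)\le n^{-k/m}m^{3k/m}$, and (2) gives

$$\log\frac{R(S)}{\varepsilon_*}\le\frac{(L+4)k\log m}{d}.$$

The claim follows from Theorem 1a and $L\ge100$. $\blacksquare$

If $n=m^a$, this factor is $m^{3L^2/a}$. Thus, for $M=\infty$ and bounded $L$, the logarithm of the factor in Corollary 1c is optimal up to a constant, and that in Corollary 1b is optimal up to $O(\log m)$.

## IV. INSTANCES WITH A PLANTED SIGNAL

We now use the signal model of [1], with dimensions as in Assumption 1. Let $\hat S$ be a uniformly random $k$-set. Let $\hat x$ be supported on $\hat S$, with independent entries uniform on $[-1,1]$. For independent standard Gaussian $A$ and $g\in\mathbb R^m$, set

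$$b=A\hat x+v,\qquad v=\nu\,\frac{\|A\hat x\|}{\sqrt m}\,g.\tag{5}$$

We write the signal-to-noise ratio as $1/\nu=\theta/\varepsilon_*$. The second part of the next proof compares planted and unplanted instances near the point where solutions first appear. Such comparisons are used for $k$-SUM in [19].

**Theorem 3.** *Let Assumption 1 hold, let $1/2\le\theta\le m$, and let $(A,b)$ follow (5).*

- *a) If $\theta\ge1+2\log m/\sqrt m$, then w.h.p. every minimizer of $\mathcal P$ has support $\hat S$.*
- *b) If an algorithm returns $\hat S$ with probability at least $1/2$ in time $T$, then SIVP can be solved in time $\theta^m\,m^{(2L+15)k}\,n^{O(1)}\,T$.*

*Proof:* Put $s=\sqrt{k/3}$ and $\alpha=\|A\hat x\|^2/(ms^2)$. Let $\mathcal T$ be the event that $(A,b/s)$ is typical and

$$\begin{gathered}|\alpha-1|\le\sqrt{\log m/k},\qquad\big|\|g\|^2-m\big|\le\sqrt m\log m,\\ \|\hat x\|^2\ge0.3k,\qquad\min_{i\in\hat S}|\hat x_i|\ge m^{-2},\qquad\sigma_{\min}(A_{\hat S})\ge0.8\sqrt m.\end{gathered}$$

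This event holds w.h.p. On it, (2) gives $\|v\|\le m^{-96}$, and $1\le\|b\|\le\sqrt{mk}$.

1\) We show that $\hat S$ is isolated w.h.p. Given $\hat x$, write

$$a_i=\hat x_i\,A\hat x/\|\hat x\|^2+\tilde a_i.$$

The vector $\tilde a_i$ is centered Gaussian, has covariance at most $I$, and is independent of $b$. Hence, w.h.p., every $i\in\hat S$ satisfies

$$|a_i^Tb|\le\big(2\sqrt{m/k}+2\sqrt{\log m}\big)\|b\|.$$

Assume this and $\mathcal T$. For $J\subsetneq\hat S$ with $|J|=j$,

$$1-R(J)^2\le\frac{\|A_J^Tb\|^2}{0.64\,m\|b\|^2}\le\frac{j\log m}{k}.$$

If $j\le k/(2\log m)$, this gives $R(J)\ge m^{-j/k}$. For larger $j$ we use

$$R(J)\ge0.8\,\|\hat x_{\hat S\setminus J}\|/\sqrt k-m^{-96}.$$

If $k/(2\log m)<j\le k/10$, the right-hand side is at least $1/3$, whereas $m^{-50j/k}\le e^{-25}$. If $j>k/10$, it is at least $m^{-3}$, whereas $m^{-50j/k}\le m^{-5}$. Thus $\hat S$ is isolated.

On $\mathcal T$, the feasible point $\hat x$ has relative residual at most $\varepsilon:=\nu(1+\log m/\sqrt m)$. The hypothesis of a) gives $(\varepsilon/\varepsilon_*)^d\to0$. By Lemma 1, w.h.p. no $k$-set other than $\hat S$ has relative residual at most $\varepsilon$. Then $\hat S$ is the only $k$-set containing the support of a minimizer, so that support equals $\hat S$.

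2\) Given a Gaussian instance $(A,\tilde b)$, run the algorithm on $(A,s\tilde b)$. Return the least-squares solution for $(A,\tilde b)$ on the $k$-set that it outputs. Let $p$ be the probability that $(A,\tilde b)$ is typical and this solution is a $0$-flat fit.

We compare two laws of $(\hat x,A,\tilde b)$. Under $\mathbb P_1$, we have $\tilde b=b/s$ with $b$ from (5). Under $\mathbb P_0$, the vector $\tilde b$ is standard Gaussian and independent of $(\hat x,A)$. We regard $g$, and hence $\mathcal T$, as a function of these three variables through (5).

Under $\mathbb P_1$, the conditional covariance of $\tilde b$ is $\nu^2\alpha I$. On $\mathcal T$ we have $\|\tilde b\|^2\le m\alpha+1$, so

$$\begin{aligned}\frac{d\mathbb P_1}{d\mathbb P_0}&=(\nu^2\alpha)^{-m/2}\exp\Big(\tfrac12\|\tilde b\|^2-\tfrac12\|g\|^2\Big)\\&\le\nu^{-m}\exp\Big(\tfrac m2(\alpha-1-\log\alpha)+\sqrt m\log m\Big)\\&\le\nu^{-m}m^kn.\end{aligned}$$

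The last line uses $\alpha-1-\log\alpha\le(\alpha-1)^2$, $\sqrt m\le k+m/k$ and $m^{2m/k}\le n$.

On $\mathcal T$, the least-squares solution on $\hat S$ differs from $\hat x/s$ by at most $m^{-96}$, and its residual is at most $m^{-96}$. It is therefore a $0$-flat fit. Under $\mathbb P_0$, the set $\hat S$ is uniform and independent of everything that the algorithm sees. It follows that

$$\mathbb P_0(\mathcal T,\ \text{output}=\hat S)\le p\Big/\binom nk.$$

By (2), $\nu^{-m}/\binom nk=\theta^m\kappa\,\varepsilon_*^{-k}\le\theta^mm^{(2L+1)k}$. Hence

$$\mathbb P_1(\text{output}=\hat S)\le o(1)+\theta^m\,m^{(2L+2)k}\,n\,p.\tag{6}$$

If the left-hand side is at least $1/2$, then Lemma 2 with $\ell=0$ solves $\mathcal Z$ with probability at least

$$q=\theta^{-m}m^{-(2L+15)k}/(3n).$$

Since $Lk\log m=k^2\log n/m=o(m^2)$, Lemma 4 applies and proves b). $\blacksquare$

**Corollary 2.** *Let Assumption 1 hold with $L$ bounded and $k=o(m/\log m)$, and let $\theta\ge1/2$ be constant.*

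- *a) If $\theta<1$, every estimator returns $\hat S$ with probability $o(1)$.*
- *b) If $\theta>1$, solving $\mathcal P$ exactly returns $\hat S$ w.h.p.*
- *c) Under (H2), there is $c>0$ such that, for $1<\theta\le1+c$, no algorithm returns $\hat S$ with probability at least $1/2$ in time $e^{cm}$.*

*Proof:* Here $m^{O(Lk)}n^{O(1)}=e^{o(m)}$. Part a) follows from (6) and $p\le1$, since (6) does not depend on the running time. Parts b) and c) follow from Theorem 3, with $c=c_0/3$. $\blacksquare$

## V. CONCLUSION

We have reduced a worst-case lattice problem to cardinality-constrained least squares with independent Gaussian data and real coefficients, for the wide matrices of Assumption 1. Under the stated lattice hypotheses, and in the corresponding parameter ranges, no efficient method finds global minimizers of such instances. This includes proximal methods with any efficiently computable weight schedule and polynomially many iterations and restarts. The same reduction gives a conditional gap between statistical and efficient recovery of a planted support.

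The reduction needs a residual that is polynomially small in $m$, and it pays a polynomial factor for each coefficient that it rounds. These two requirements force $n$ to be much larger than $m$. Whether worst-case assumptions imply hardness when $n$ is proportional to $m$ remains open.

## REFERENCES

[1] G. Banjac and P. J. Goulart, "A novel approach for solving convex problems with cardinality constraints," in *IFAC World Congress*, 2017.

[2] B. K. Natarajan, "Sparse approximate solutions to linear systems," *SIAM Journal on Computing*, vol. 24, no. 2, pp. 227–234, 1995.

[3] D. Foster, H. Karloff, and J. Thaler, "Variable selection is hard," in *Conference on Learning Theory (COLT)*, 2015.

[4] H. Lin, V. Mirrokni, and D. P. Woodruff, "The condition-number barrier in sparse least squares," arXiv:2608.02588, 2026.

[5] Y. Nakanishi-Ohno, T. Obuchi, M. Okada, and Y. Kabashima, "Sparse approximation based on a random overcomplete basis," arXiv:1510.02189, 2015.

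[6] D. Gamarnik and I. Zadik, "Sparse high-dimensional linear regression. Algorithmic barriers and a local search algorithm," arXiv:1711.04952, 2017.

[7] B. Huang, M. Sellke, and N. Sun, "Algorithmic threshold for high-dimensional projection pursuit I: General theory," arXiv:2608.29416, 2026.

[8] R.-D. Buhai, J. Ding, and S. Tiegel, "Computational-statistical gaps for improper learning in sparse linear regression," in *Conference on Learning Theory (COLT)*, 2024.

[9] A. Gupte, N. Vafa, and V. Vaikuntanathan, "Sparse linear regression and lattice problems," in *Theory of Cryptography Conference (TCC)*, 2024.

[10] M. Ajtai, "Generating hard instances of lattice problems," in *ACM Symposium on Theory of Computing (STOC)*, 1996.

[11] D. Micciancio and O. Regev, "Worst-case to average-case reductions based on Gaussian measures," *SIAM Journal on Computing*, vol. 37, no. 1, pp. 267–302, 2007.

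[12] Z. Brakerski, N. Stephens-Davidowitz, and V. Vaikuntanathan, "On the hardness of average-case $k$-SUM," in *APPROX/RANDOM*, 2021.

[13] N. Vafa and V. Vaikuntanathan, "Symmetric perceptrons, number partitioning and lattices," in *ACM Symposium on Theory of Computing (STOC)*, 2025.

[14] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1. North-Holland, 2001.

[15] R. Mulayoff and T. Michaeli, "On the minimal overcompleteness allowing universal sparse representation," arXiv:1804.04897, 2018.

[16] S. Dasgupta and A. Gupta, "An elementary proof of a theorem of Johnson and Lindenstrauss," *Random Structures & Algorithms*, vol. 22, no. 1, pp. 60–65, 2003.

[17] A. K. Lenstra, H. W. Lenstra, and L. Lovász, "Factoring polynomials with rational coefficients," *Mathematische Annalen*, vol. 261, pp. 515–534, 1982.

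[18] C. P. Schnorr, "A hierarchy of polynomial time lattice basis reduction algorithms," *Theoretical Computer Science*, vol. 53, pp. 201–224, 1987.

[19] S. Agrawal, S. Saha, N. I. Schwartzbach, A. Vanukuri, and P. N. Vasudevan, "$k$-SUM in the sparse regime: Complexity and applications," in *CRYPTO*, 2024.
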